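\documentclass[11pt,oneside]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BC}{\mathrm{BC}}
\newcommand{\EMD}{\mathrm{EMD}}
\newcommand{\KE}{\mathrm{KmerEMD}}
\newcommand{\ham}{\mathrm{ham}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Unifrac without a tree]{Unifrac without a tree: $k$-mer spectra approximate the weighted Unifrac metric under Markov models of evolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The weighted Unifrac distance requires a phylogenetic tree and an assignment of reads to it. When these are missing, metagenomes are often compared by their $k$-mer frequencies. We prove that the second kind of comparison approximates the first. Let circular genomes of length about $L$ evolve by a stationary reversible model with independent sites and bounded rates, with insertions and deletions allowed through a gap state. Suppose the $k$-mer frequencies are known exactly and $C\log L\le k\le\sqrt L$. On any tree of diameter at most $L$, the expected Bray--Curtis distance between two $k$-mer spectra equals $k$ times Unifrac, with tree distances truncated at $1/k$, up to a factor $O(\sqrt{1+V})$. Here $V$ measures the branch length found near a single point of the tree. The square root is optimal among all norms on spectra. For the Jukes--Cantor model on $n$-node trees of bounded diameter and $k\ge C\log(nL)$, an earth mover's distance between the spectra removes the truncation, with $V$ measured at a coarser scale. If moreover $k$ is large enough, the local branch length is small and no edge is too short, this distance is with high probability within $1\pm\varepsilon$ of Unifrac for all pairs of communities at once. This holds even in cases where the spectra do not determine the tree.
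\end{abstract}

\maketitle

\section{Introduction}

Weighted Unifrac \cite{Loz} is a standard measure of how much two microbial communities differ. It is the earth mover's distance on a phylogenetic tree \cite{EM}, and McClelland and Koslicki \cite{MK} used this fact to compute it, together with the clades responsible for it, in linear time. However, the tree and the abundance of each of its nodes must be known, and for shotgun data they often are not. A common substitute is to count the words of length $k$ in each sample. The counts are then compared by the Bray--Curtis distance \cite{Ben,Dub} or by the earth mover's distance on the de Bruijn graph \cite{Man}. The conclusion of \cite{MK} contrasts this last construction with Unifrac, and correlations between $k$-mer distances and reference-based ones have been seen empirically \cite{Ben,Dub}.

Existing theory covers neighboring cases. For two single genomes, $k$-mer statistics estimate evolutionary distance \cite{ARS,Ond}. For communities, Zhai and Fukuyama \cite{ZF} relate the \emph{Euclidean} distance between spectra to a family of quadratic phylogenetic distances. If genomes are aligned and no site mutates twice, the duality between site and branch statistics \cite{RTK} expresses Unifrac through allele frequencies. We know of no earlier theorem showing that a $k$-mer distance between mixtures approximates Unifrac. The difficulty is cancellation: a $k$-mer is shared by organisms whose abundances move in opposite directions, and it may arise independently in many lineages.

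In this article, we show that the cancellation costs at most the square root of the number of independent origins of a new $k$-mer. The proof needs neither reversibility nor independent sites, only two conditions on the turnover of $k$-mers. We verify these conditions for models with substitutions, insertions and deletions. For the Jukes--Cantor model, we then obtain the untruncated Unifrac distance, and give conditions under which the approximation factor tends to one.

We first define the distances and describe the results. We then apply them to de Bruijn graphs and to differential abundance. Finally, we give the proofs and show that the square root cannot be improved.

\section{Comparing communities without a tree}\label{sec:def}

Let $T$ be a tree with $n\ge2$ nodes, root $\rho$, positive edge lengths $l(e)$, total length $l(T)$ and path metric $d$. We regard edges as line segments and integrate over $T$ with respect to length. A \emph{community} is a probability distribution on the nodes. For a cost $c$, let $\EMD_c(P,Q)$ be the minimum of $\sum c(x,y)M_{x,y}$ over all \emph{flows}, that is, nonnegative matrices $M$ with row sums $P$ and column sums $Q$. Put
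\[
U=\EMD_d,\qquad U_r=\EMD_{\min(d,r)}.
\]
Then $U$ is weighted Unifrac as defined in \cite{MK}, and $U_r$ is its truncation at distance $r$. The two agree if $T$ has diameter at most $r$.

In a \emph{site model}, $L\ge2$ slots are arranged in a circle, and each holds a nucleotide or a gap, as in \cite{MDB}. The slots evolve along $T$ as independent, stationary, reversible Markov chains. Rates may differ from slot to slot, and the gap state may be omitted. We require that
\begin{itemize}
\item each of the twelve substitution rates is at least $1/3$;
\item the total rate out of each state is at most a constant $\kappa$;
\item the stationary probability of a gap is at most $1/2$.
\end{itemize}
The genome is the circular word left after removing the gaps. The \emph{Jukes--Cantor model} is the case with no gaps and all substitution rates equal to $1/3$.

Let $\nu^x$ be the distribution of the $k$-mer read cyclically from a uniformly chosen position of the genome at $x$. (An empty genome is read as the single letter A.) The \emph{spectrum} of a community is $S(P)=\sum_xP_x\nu^x$. It does not record the organism or the position from which a $k$-mer came. The Bray--Curtis distance
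\[
\BC_k(P,Q)=\tfrac12\|S(P)-S(Q)\|_1
\]
is computed from the two spectra in linear time.

The quality of the approximation depends on the \emph{local branch length}
\[
V(r)=\max_{u\in T}\int_T e^{-\min(d(u,v),1)/r}\,dv .
\]
This need not grow with the number of taxa. If at most $be^{t/(2r)}$ points lie at distance $t$ from any given point, then $V(r)\le 2br+l(T)e^{-1/r}$. We show in Theorem \ref{thm:site} that in a site model with $C\log L\le k\le\sqrt L$, on any tree of diameter at most $L$,
\begin{equation}\label{eq:main}
\frac{k\,U_{1/k}(P,Q)}{C\sqrt{1+V(C/k)}}\ \le\ \E\,\BC_k(P,Q)\ \le\ C\,k\,U_{1/k}(P,Q).
\end{equation}
The expectation is over the evolution of the genomes, and $C$ depends only on $\kappa$. A variance bound shows that $\BC_k$ concentrates around its mean once $U_{1/k}$ is much larger than $k(1+V(C/k))/L$. In biological terms:
\begin{quote}
Unless the same new $k$-mer tends to arise in many lineages, counting $k$-mers measures Unifrac up to a constant factor, with all divergences beyond $1/k$ treated as equal.
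\end{quote}

To see deeper divergences we must give credit for inexact matches. Suppose $T$ has diameter at most a known $H\ge1$. Let $\ham(w,w')$ be the fraction of positions at which two $k$-mers differ, let $\varphi(t)=\frac34(1-e^{-4t/3})$, and put
\[
\hat d(w,w')=\varphi^{-1}\big(\min\{\ham(w,w'),\varphi(4H)\}\big),\qquad
\KE(P,Q)=\EMD_{\hat d}(S(P),S(Q)).
\]
This is a transportation problem on the observed $k$-mers, so it is solvable in polynomial time. In the Jukes--Cantor model with $C\log(nL)\le k\le L/2$, its expectation approximates $U$ itself within a factor $O(\sqrt{1+V(C\log n/k)})$ (Theorem \ref{thm:deep}). If $k$ is large enough, small balls of $T$ have small total length, and every edge is long enough to carry many mutations, the factor becomes $1+O(\varepsilon)$ for all communities simultaneously (Theorem \ref{thm:exact}).

\section{Applications}

\subsection{The de Bruijn graph}
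Let $\mathrm{DB}_k(P,Q)$ be the earth mover's distance between $S(P)$ and $S(Q)$ in the undirected de Bruijn graph, in the manner of \cite{Man}. With $j=\lceil k/2\rceil$ we have
\[
\tfrac k2\,\BC_j\le \mathrm{DB}_k\le k\,\BC_k .
\]
The upper bound holds because the graph has diameter at most $k$. For the lower bound, take the set of $j$-mers that are more frequent in $P$ than in $Q$. Count how many of the $k-j+1$ subwords of a $k$-mer lie in this set. The count changes by at most one along an edge, and its means under $S(P)$ and $S(Q)$ differ by $(k-j+1)\BC_j$. Hence, after enlarging $C$, the estimate \eqref{eq:main} also holds with $\mathrm{DB}_k/k$ in place of $\BC_k$. The de Bruijn distance thus approximates a truncated Unifrac distance on a tree that it never sees.

\subsection{Differentially abundant organisms}
The differential abundance vector of \cite{MK} has entries $l(e)(P(T_e)-Q(T_e))$, where $T_e$ is the subtree below $e$. It is linear in $P-Q$ and has $\ell_1$ norm $U(P,Q)$. Suppose reference genomes for the nodes are available, and some method returns profiles $P',Q'$ on $T$. On the event of Theorem \ref{thm:exact}, the $\ell_1$ error of the resulting vector is at most
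\[
U(P,P')+U(Q,Q')\le\frac{\KE(P,P')+\KE(Q,Q')}{1-6\varepsilon}.
\]
The right side is computable from the observed spectra. It is valid however the profiles were fitted, since that theorem holds for all communities at once.

\subsection{Unifrac can be known when the tree cannot}\label{sec:notree}
Take the Jukes--Cantor model with $k=\lceil\log^2L\rceil$ and two trees, each with three edges of length $L^{-2/3}$. The first is a path rooted at one end, with $P=(0.7,0.1,0.1,0.1)$. The second is a star rooted at its center, with $P=(0.4,0.3,0.2,0.1)$. The root is listed first, and $Q$ is concentrated there.

In both trees the masses below the edges are $0.3$, $0.2$ and $0.1$. Give the trees the same root genome, and give corresponding edges the same mutations. With probability $1-O(kL^{-1/3})$ no $k$ consecutive sites contain two mutations, and then the two pairs of spectra are identical. So no method can reliably tell the path from the star as $L\to\infty$. Yet Theorem \ref{thm:exact} applies for every fixed $\varepsilon$, and $\KE/U\to1$ in probability.

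\section{Proof of correctness}

We use Kantorovich duality throughout. If $f(x)-f(y)\le c(x,y)$ for all $x,y$, then $\sum_x(P_x-Q_x)f(x)\le\EMD_c(P,Q)$. When $c$ is a metric, some such $f$, called an \emph{optimal potential}, gives equality.

\subsection{Definitions and construction}

We begin in a general setting. Let $(X^u)_{u\in T}$ be a finite-state Markov chain running down $T$, independently on different branches given the state at the branching node. Its jump rates $R(\omega,\omega')$ may depend on the edge. Each state $\omega$ carries a probability vector $\nu(\omega)$ on a finite set of \emph{words}. Define $S(P)$ and $\BC$ as before, with $\nu^x=\nu(X^x)$.

A word $w$ is \emph{absent} from $\omega$ if $\nu_w(\omega)=0$, and \emph{present} otherwise. It \emph{originates} at a jump that turns it from absent to present. Let $a_w(\omega)$ be the total rate of such jumps out of $\omega$, so that $a_w\nu_w=0$. Let
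\[
D_w(\omega)=\sum_{\omega'}R(\omega,\omega')\big(\nu_w(\omega')-\nu_w(\omega)\big).
\]
Note that $\sum_wD_w=0$, and that $D_w\ge0$ when $w$ is absent.

Fix $\lambda>0$ and $K\ge1$, and put $\gamma=1/(16K)$. Call $w$ \emph{new at $u$} if it is absent along the whole path $[\rho,u]$ and $\int_{[\rho,u]}a_w(X^v)\,dv<\gamma$. Otherwise call it \emph{old}. We assume that at every interior point $u$ of an edge,
\begin{align}
\E\sum_{\omega'}R(X^u,\omega')\,\tfrac12\|\nu(\omega')-\nu(X^u)\|_1&\le K\lambda,\label{eq:A1}\\
\E\sum_{w\text{ old at }u}\big(D_w(X^u)+\lambda\nu_w(X^u)\big)_+&\le\lambda/16.\label{eq:A2}
\end{align}
Thus the spectrum turns over at rate at most $K\lambda$, and old words decay at rate at least $\lambda$ up to a small error. Let $I(u)$ be the set of points that are neither ancestors nor descendants of $u$. The \emph{homoplasy index}
\[
\Lambda=\sup_u\frac1\lambda\,\E\sum_{w\text{ new at }u}D_w(X^u)\int_{I(u)}a_w(X^v)\,dv
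\]
measures how often a word gained at $u$ also originates in other lineages.

To bound $\BC$ from below, we build a bounded random score for each word, in such a way that the expected mean score of a genome follows an optimal potential. Each origin changes the score of a word. We subtract the expected change, so that other lineages contribute only centered noise, and we freeze scores that grow too large. This is in the spirit of the classical dual proofs of Khintchine's inequality.

Subdivide $T$ into edges $e_1,\dots,e_m$ of length at most $\eta$, listed with ancestors first. Let
\[
\xi_j(w)=\one\{w\text{ originates on }e_j,\text{ being new just before}\}-\int_{e_j}\one\{w\text{ new at }v\}\,a_w(X^v)\,dv ,
\]
so that $|\xi_j(w)|\le1$. Given nonrandom signs $\sigma_j=\pm1$, put $\tau=1+2\sqrt\Lambda$, $h_0=0$ and
\[
\alpha_j(w)=\one\{|h_{j-1}(w)|\le\tau\},\qquad h_j(w)=h_{j-1}(w)+\sigma_j\alpha_j(w)\xi_j(w).
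\]
The final score $h=h_m$ satisfies $\|h\|_\infty\le\tau+1$.

For $u\in T$, let $h^u$ be the part of $h$ collected on the path $[\rho,u]$, with the last increment taken only up to $u$. Along one path, at most one origin of $w$ is counted and the integrals add up to at most $\gamma$. Therefore
\begin{equation}\label{eq:onpath}
|h^u(w)|\le1+\gamma\ \text{ always},\qquad |h^u(w)|\le\gamma\ \text{ if $w$ is new at $u$}.
\end{equation}
Finally, let $F(u)=\E\langle\nu(X^u),h^u\rangle$. This function is continuous, $F(\rho)=0$, and its values on $e_j$ depend only on $\sigma_1,\dots,\sigma_j$.

\subsection{The general comparison}

We first control the effect of the other lineages.

\begin{lemma}\label{lem:off}
For every node $x$ we have $F(x)=\E\langle\nu^x,h\rangle$. For $u$ in the interior of $e_j$,
\[
\E\sum_{w\text{ new at }u}(1-\alpha_j(w))D_w(X^u)\le\lambda/4 .
\]
\end{lemma}

\begin{proof}
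Let $\mathcal G$ be generated by the trajectory on $[\rho,u]$. Let $\mathcal F_i$ be generated by the root state and the trajectories on $e_1,\dots,e_i$. Suppose the interior of $e_i$ misses $[\rho,u]$. Given $\mathcal F_{i-1}\vee\mathcal G$, the process on $e_i$ is still the Markov chain started from its upper end. As $\xi_i(w)$ is a compensated count,
\[
\E[\xi_i(w)\mid\mathcal F_{i-1}\vee\mathcal G]=0,\qquad
\E[\xi_i(w)^2\mid\mathcal F_{i-1}\vee\mathcal G]\le\E\Big[\int_{e_i}a_w(X^v)\,dv\Bigm|\mathcal F_{i-1}\vee\mathcal G\Big].
\]
Since $\alpha_i$ is $\mathcal F_{i-1}$-measurable, taking $u=x$ proves the first claim.

Now let $u$ be interior to $e_j$. Let $O(w)$ be the part of $h_{j-1}(w)$ collected off the path. The edges contributing to it lie in $I(u)$, and their increments are orthogonal given $\mathcal G$. Hence
\[
\E[O(w)^2\mid\mathcal G]\le\E\Big[\int_{I(u)}a_w(X^v)\,dv\Bigm|\mathcal G\Big].
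\]
If $w$ is new at $u$ and $\alpha_j(w)=0$, then $|O(w)|>\tau-\gamma$. Both newness and $D_w(X^u)$ are $\mathcal G$-measurable. By Chebyshev's inequality, the sum in the statement has expectation at most $\lambda\Lambda/(\tau-\gamma)^2\le\lambda/4$.
\end{proof}

Next, we show that the signs can steer $F$ in either direction.

\begin{lemma}\label{lem:drift}
The function $F$ is absolutely continuous on $e_j$. Its derivative in the direction away from the root satisfies, almost everywhere,
\[
\lambda/2\le\sigma_j(F'+\lambda F)\le7K\lambda .
\]
\end{lemma}

\begin{proof}
We apply Dynkin's formula to $\sum_w\nu_w(X^u)h^u(w)$. Between jumps this sum is constant, because $a_w\nu_w=0$. At a jump, $\nu$ changes, and each new word that originates has its score raised by $\sigma_j\alpha_j(w)$. Suppressing the argument $X^u$, we obtain
\[
F'(u)=\E\sum_wh^u(w)D_w+\sigma_j\,\E\sum_{w\text{ new}}\alpha_j(w)D_w .
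\]
By \eqref{eq:A1} we have $\E\sum_w|D_w|\le2K\lambda$, and the upper bound follows from \eqref{eq:onpath}.

Put $\beta=\sum_{w\text{ new}}D_w$. For old $w$ put $z_w=D_w+\lambda\nu_w$, and let $Z=\sum_{w\text{ old}}(z_w)_+$. Then $\E\beta\le K\lambda$ and $\E Z\le\lambda/16$. All present words are old, so $\sum z_w=\lambda-\beta$, and thus $\sum|z_w|=2Z+\beta-\lambda$. We then have
\begin{align}
\sigma_j(F'+\lambda F)&=\E\sum_{w\text{ new}}\alpha_j(w)D_w+\sigma_j\E\Big(\sum_{w\text{ new}}h^u(w)D_w+\sum_{w\text{ old}}h^u(w)z_w\Big)\notag\\
&\ge\E\beta-\lambda/4-\gamma\E\beta-(1+\gamma)(2\E Z+\E\beta-\lambda)\label{eq:d1}\\
&=(1+\gamma)(\lambda-2\E Z)-2\gamma\E\beta-\lambda/4\notag\\
&\ge 7\lambda/8-\lambda/8-\lambda/4=\lambda/2.\label{eq:d2}
\end{align}
Here \eqref{eq:d1} uses Lemma \ref{lem:off} and \eqref{eq:onpath}, and \eqref{eq:d2} uses $\gamma=1/(16K)$.
\end{proof}

These two lemmas give the central estimate.

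\begin{theorem}\label{thm:general}
Assume \eqref{eq:A1} and \eqref{eq:A2}. Then for all communities $P$ and $Q$,
\[
\frac{\lambda\,U_{1/\lambda}(P,Q)}{16(1+\sqrt\Lambda)}\le\E\,\BC(P,Q)\le K\lambda\,U_{1/\lambda}(P,Q).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:A1}, $\E\frac12\|\nu^x-\nu^y\|_1\le K\min(1,\lambda d(x,y))$. Summing against a minimizing flow gives the upper bound.

For the lower bound, let $f$ be an optimal potential for the metric $\min(1,\lambda d)$, with $f(\rho)=0$. Extend it linearly along the edges. Then $|f|\le1$ and $|f'|\le\lambda$. Put $Y=F-f/4$. Whatever the signs, Lemma \ref{lem:drift} gives
\[
0\le\sigma_j(Y'+\lambda Y)\le8K\lambda\quad\text{on }e_j .
\]
Choose the signs in order, taking $\sigma_j=1$ if $Y\le0$ at the upper end of $e_j$ and $\sigma_j=-1$ otherwise. Parametrize $e_j$ by the distance $s$ from that end. Then
\[
Y(s)=e^{-\lambda s}Y(0)+\int_0^se^{-\lambda(s-t)}(Y'+\lambda Y)(t)\,dt .
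\]
The two terms have opposite signs, and the second has size at most $8K\lambda\eta$. By induction, $|Y|\le8K\lambda\eta$ on all of $T$. Lemma \ref{lem:off} now gives
\[
\tfrac14\lambda U_{1/\lambda}-16K\lambda\eta\le\sum_x(P_x-Q_x)F(x)=\E\langle S(P)-S(Q),h\rangle\le2(\tau+1)\,\E\,\BC .
\]
Since $2(\tau+1)=4(1+\sqrt\Lambda)$, letting $\eta\to0$ completes the proof.
\end{proof}

\subsection{Substitutions, insertions and deletions}

For reversible chains, homoplasy at all distances is controlled by estimates at distances zero and one.

\begin{lemma}\label{lem:rev}
Suppose the same stationary reversible chain $(X_t)$ runs on every edge. Fix $s>0$. Put $A_w=a_w+sD_w$ when $w$ is absent and $A_w=0$ otherwise, and let
\[
\chi(t)=\frac1s\sum_w\E\,A_w(X_0)A_w(X_t).
\]
If $\chi(0)\le B\lambda$ and $\chi(1)\le B\lambda e^{-1/r}$, then $\Lambda\le BV(r)$. Moreover, absent words contribute at most
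\[
(1+1/\gamma)\,B\lambda\,\big(r+\operatorname{diam}(T)\,e^{-1/r}\big)
\]
to the left side of \eqref{eq:A2}.
\end{lemma}

\begin{proof}
By the spectral theorem, $\chi$ is a nonnegative combination of functions $e^{-\theta t}$ with $\theta\ge0$. It is therefore nonincreasing and log-convex, so $\chi(t)\le B\lambda e^{-\min(t,1)/r}$. By reversibility, $(X^u,X^v)$ is distributed as $(X_0,X_{d(u,v)})$. Hence $\Lambda\le\sup_u\lambda^{-1}\int_T\chi(d(u,v))\,dv\le BV(r)$.

Suppose $w$ is old and absent at $u$. Then either $\int_{[\rho,u]}a_w(X^v)\,dv\ge\gamma$, or $w$ originates when the path is read backwards from $u$. The backward trajectory is the same Markov chain. So, given $X^u$, the two events have total probability at most
\[
(1+1/\gamma)\int_{[\rho,u]}\E[a_w(X^v)\mid X^u]\,dv .
\]
Multiplying by $D_w(X^u)$, summing over absent $w$ and taking expectations gives at most $(1+1/\gamma)\int_0^{d(\rho,u)}\chi(t)\,dt$. The claim follows.
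\end{proof}

For the rest of this subsection we work in a site model with $C_0\log L\le k\le\sqrt L$. Here $C_0$ is sufficiently large in terms of $\kappa$, which forces $k$ and $L$ to be large. Constants $C$ depend only on $\kappa$ and may change from line to line.

Call a state \emph{long} if its genome has length $N\ge L/4$, and \emph{short} otherwise. By Hoeffding's inequality, short states have stationary probability at most $e^{-L/8}$.

Put $p=1-e^{-\kappa}/2$. Given the state of a slot at time $0$, and given that it holds a letter at time $1$, each letter has probability at least $e^{-\kappa}/6$, and so at most $p$. From a letter, this follows by considering at most one jump. From a gap with total insertion rate $\iota$, the slot holds a letter at time $1$ with probability at most $\iota$, while one or two jumps lead to any given letter with probability at least $\iota e^{-\kappa}/6$. Averaging over the initial state gives the same bound $p$ at stationarity. Given the pattern of gaps, the letters are independent.

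We next describe the words that one mutation can create in a long genome $y_1\cdots y_N$. A \emph{template} $q=(i,s,z,b)$ consists of $i\in\mathbb Z_N$, $s\in\{1,\dots,k\}$, $z\in\{-1,0,1\}$ and a letter $b$. It \emph{spells} the word
\[
y_{i+1}\cdots y_{i+s-1}\;b\;y_{i+s+1+z}\cdots y_{i+k+z}.
\]
We say that it has \emph{offset} $i$ at coordinates before $s$ and offset $i+z$ after $s$. It is \emph{valid} unless $z=0$ and $b=y_{i+s}$.

Each window created by a substitution, insertion or deletion is spelled by a valid template with $z=0$, $-1$ or $1$, respectively. The window belonging to $q$ is created at rate at most $R_q=\kappa(1+g_{i+s})$, where $g_j$ is the number of gaps just before $y_j$. Runs of gaps have geometric tails, so
\begin{equation}\label{eq:rates}
\sum_qR_q=12\kappa kL,\qquad \E\Big[\one_{\rm long}\sum_qR_q^2\Big]\le CkL .
\end{equation}
The following lemma says that different mutations seldom create the same word.

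\begin{lemma}\label{lem:temp}
Condition a stationary state on a long pattern of gaps. For every template $q$,
\[
\sum_{q'}\Pr(q'\text{ is valid and spells the same word as }q)\le C .
\]
\end{lemma}

\begin{proof}
Write $q'=(i',s',z',b')$. Call a coordinate outside $\{s,s'\}$ \emph{shifted} if the two offsets differ there. Agreement at a shifted coordinate is an equation between two distinct letters of the genome, and each such equation shares letters with at most two others. If there are $J$ shifted coordinates, we can therefore select at least $J/3$ independent equations. The words then agree with probability at most $p^{J/3}$.

Templates with $J\ge k-2$ contribute at most $12kLp^{(k-2)/3}\le1$. If $J<k-2$, the offsets agree somewhere, so $i'$ is within $2$ of $i$. This leaves at most $60$ choices of $(i',z',b')$. Fix one of them, and fix $J$. We claim that only $O(J+1)$ values of $s'$ contribute.

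Suppose $z'\ne0$. Then $s'$ is within $J+1$ of one of $1$, $k$ and $s$. Otherwise $q$ has a single offset on the $J+1$ coordinates on each side of $s'$, while $q'$ has different offsets on the two sides, and at least $J+1$ coordinates are shifted.

Suppose $z'=0$. If $s'\ne s$ and $q$ has offset $i'$ at $s'$, then $q$ spells $y_{i'+s'}$ there, while a valid $q'$ does not. So $s'$ is either $s$ or a coordinate where the offset of $q$ differs from $i'$. There are at most $J+1$ coordinates of the latter kind.

The sum is thus at most $1+C\sum_{J\ge0}(J+1)p^{J/3}\le C$.
\end{proof}

We can now prove the comparison announced in Section \ref{sec:def}.

\begin{theorem}\label{thm:site}
There is $C=C(\kappa)$ with the following property. Consider a site model with $C\log L\le k\le\sqrt L$ on a tree of diameter at most $L$. For all communities $P$ and $Q$, the estimate \eqref{eq:main} holds, and
\[
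\operatorname{Var}\BC_k(P,Q)\le Ck^3\,U_{1/k}(P,Q)/L .
\]
\end{theorem}

\begin{proof}
We check the hypotheses of Theorem \ref{thm:general} with $\lambda=k$ and $K=9\kappa$. Mutations occur at total rate at most $\kappa L$. In a long state, each changes the vector of $k$-mer counts by at most $2k$ in $\ell_1$, and hence changes $\nu$ by at most $16k/L$. Short states add at most $\kappa Le^{-L/8}$ to the left side of \eqref{eq:A1}. So \eqref{eq:A1} holds.

\emph{Homoplasy and absent words.} We apply Lemma \ref{lem:rev} with $s=L$. In every state $\sum_wA_w\le2\kappa L^2$. In a long state,
\[
A_w\le6\sum_qR_q\one\{q\text{ is valid and spells }w\}.
\]
Square this and sum over $w$. Using $2R_qR_{q'}\le R_q^2+R_{q'}^2$, Lemma \ref{lem:temp} and \eqref{eq:rates}, we get
\[
L\chi(0)\le CkL+4\kappa^2L^4e^{-L/8}.
\]
Given $X_0$ and a long pattern of gaps at time $1$, a template spells a given word with probability at most $p^{k-1}$. Hence
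\[
L\chi(1)\le 2\kappa L^2\cdot72\kappa kL\,p^{k-1}+4\kappa^2L^4e^{-L/8}.
\]
Thus $\chi(0)\le Ck$ and $\chi(1)\le e^{-k/C}$. By Lemma \ref{lem:rev}, $\Lambda\le CV(C/k)$, and absent words contribute at most $C$ to \eqref{eq:A2}.

\emph{Present words.} Let $c_w$ be the count of $w$ in a long state, and let primes denote values after a mutation. Then
\[
\nu_w'-\nu_w=\frac{c_w'-c_w}{N'}+c_w\Big(\frac1{N'}-\frac1N\Big).
\]
Each occurrence of $w$ is destroyed by substitutions at rate at least $k$, and these keep $N'=N$. Discarding all other losses, we find
\[
\sum_{w\text{ present}}(D_w+k\nu_w)_+\le5\kappa+\frac5L\sum_qR_q\one\{q\text{ is valid and spells a present word}\}.
\]
Every present word is spelled by one of the $4N$ templates $(i,1,0,b)$. By Lemma \ref{lem:temp}, the expected number of nonzero indicators is at most $CL$. The Cauchy--Schwarz inequality and \eqref{eq:rates} bound the contribution of long states by $C\sqrt k$. Short states add at most $(2\kappa L+k)e^{-L/8}$. The left side of \eqref{eq:A2} is therefore at most $C\sqrt k\le k/16$, and Theorem \ref{thm:general} gives \eqref{eq:main}.

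\emph{Variance.} Replace the history of one slot by an independent copy, and mark the resulting quantities with tildes. Put $\Psi=\nu-\tilde\nu$. In a long state,
\[
\Psi=\frac{c-\tilde c}{\tilde N}+\nu\,\frac{\tilde N-N}{\tilde N},\qquad \|\Psi\|_1\le Ck/L .
\]
A mutation separated from the chosen slot by at least $k$ letters in both directions leaves $c-\tilde c$ and $\tilde N-N$ unchanged. It therefore changes $\Psi$ by at most $Ck/L^2$. The other mutations have expected total rate at most $Ck$, and each changes $\Psi$ by at most $Ck/L$. Mutations out of short states contribute $O(Le^{-L/8})$ per unit length. Consequently
\[
\E\|\Psi^x-\Psi^y\|_1\le C(k/L)\min(1,kd(x,y)).
\]
The probability that $x$ or $y$ is short and some mutation separates them is at most $2e^{-L/8}\min(1,2\kappa Ld(x,y))$. Outside this event $\|\Psi^x-\Psi^y\|_1\le Ck/L$. Hence
\[
\E\|\Psi^x-\Psi^y\|_1^2\le C(k/L)^2\min(1,kd(x,y)).
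\]
If $M$ is a minimizing flow for $U_{1/k}$, then $|\BC_k-\widetilde{\BC}_k|\le\sum M_{x,y}\|\Psi^x-\Psi^y\|_1$. By Jensen's inequality, the mean square of this difference is at most $Ck^3U_{1/k}/L^2$. The Efron--Stein inequality \cite{BLM} bounds the variance by half the sum of these mean squares over the $L$ slots.
\end{proof}

\subsection{Removing the truncation}

From now on the model is Jukes--Cantor. Identify the nucleotides with $\mathbb F_2^2$. The root genome is uniform. Independently of it, each site receives mutations as a Poisson process of rate one on $T$, and each mutation adds a uniform nonzero element.

Write $X^x_i$ for the $k$-mer of node $x$ in the window starting at site $i$. Then $k\,\ham(X_i^x,X_i^y)$ is binomial with parameters $k$ and $\varphi(d(x,y))$. If $k\le L/2$ and $i\ne j$, then
\begin{equation}\label{eq:spur}
k\,\ham(X^x_i,X^y_j)\sim\mathrm{Binomial}(k,3/4),\quad\text{even given all the mutations}.
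\end{equation}
Indeed, a cycle among the pairs $\{i+t,j+t\}$, $0\le t<k$, would require a window to contain a coset of a nontrivial subgroup of $\mathbb Z_L$. So these pairs form a forest, and the differences of root letters along them are independent and uniform.

In this subsection, constants $C$ depend only on $H$. Note that $\ham\le\hat d\le C\,\ham$.

\begin{theorem}\label{thm:deep}
For each $H\ge1$ there is $C$ with the following property. Consider the Jukes--Cantor model on a tree with $n$ nodes and diameter at most $H$, with $C\log(nL)\le k\le L/2$. For all communities $P$ and $Q$,
\[
\frac{U(P,Q)}{C\sqrt{1+V(C\log n/k)}}\le\E\,\KE(P,Q)\le C\,U(P,Q).
\]
\end{theorem}

\begin{proof}
For the upper bound, take a minimizing flow $M$ for $U$ and send mass $M_{x,y}/L$ from $X_i^x$ to $X_i^y$. The expected cost is at most $CU$, since $\varphi(t)\le t$.

For the lower bound, let $Z_i$ be $\EMD_{\ham}$ between the images of $P$ and $Q$ under $x\mapsto X_i^x$. It depends only on the mutations. By \eqref{eq:spur} and a union bound, with conditional probability at least $1/2$, all words from different windows satisfy $\ham\ge1/2$. Choose optimal potentials with values in $[0,1]$ for the $Z_i$. On this event, halving them gives a single $1$-Lipschitz function on the words that occur. Hence $\E\,\KE\ge\frac14\E Z_1$.

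Put $j=\lfloor k/\log(2n)\rfloor$. We treat distances above and below $1/j$ separately. Let $f$ be an optimal potential for $U$, let $B=2H/\varphi(H)$, and define
\[
G(w)=\min_y\big(f(y)+B\,\ham(w,X_1^y)\big),\qquad g(x)=\E\,G(X_1^x).
\]
Since $G$ is $B$-Lipschitz, $\sum_x(P_x-Q_x)g(x)\le B\,\E Z_1$ and $|g(x)-g(y)|\le Bd(x,y)$. By concavity of $\varphi$,
\[
\E\,e^{-k\,\ham(X_1^x,X_1^y)}\le e^{-k\varphi(d(x,y))/2}\le e^{-kd(x,y)/B}.
\]
Bounding a maximum of exponentials by their sum and applying Jensen's inequality gives
\[
0\le f(x)-g(x)\le\E\max_y\big(d(x,y)-B\,\ham(X_1^x,X_1^y)\big)\le\frac{B\log n}k\le\frac Bj .
\]
So $f-g$ is $(1+B)$-Lipschitz for the metric $\min(d,1/j)$, and
\begin{equation}\label{eq:split}
U\le B\,\E Z_1+(1+B)\,U_{1/j}.
\end{equation}

Now apply Theorem \ref{thm:general} to a block of $j$ sites, with $\nu(\omega)$ the point mass at $\omega$, $\lambda=j$ and $K=1$. Condition \eqref{eq:A1} is immediate, and the present word has $D_w+j\nu_w=0$. Each of its $3j$ neighbors has $a_w=D_w=1/3$. In Lemma \ref{lem:rev} with $s=1$ we thus have $\chi(0)=4j/3$ and $\chi(1)\le\frac43j^2p^{j-1}$. As $j$ is large in terms of $H$, that lemma gives \eqref{eq:A2} and $\Lambda\le CV(C/j)$.

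The first window contains at least $k/(2j)$ disjoint blocks, and $kZ_1$ is at least the sum of their Bray--Curtis distances. Hence $U_{1/j}\le C\sqrt{1+V(C/j)}\,\E Z_1$. Together with \eqref{eq:split}, this proves the theorem.
\end{proof}

When the local branch length is small, the constant factor disappears as well.

\begin{theorem}\label{thm:exact}
For each $H\ge1$ there is $C$ with the following property. Consider the Jukes--Cantor model on a tree with $n$ nodes and diameter at most $H$. Let $0<\varepsilon\le1/20$ and $0<\delta<1$, and put
\[
\theta=C\varepsilon^{-2}\log(nL/\delta),\qquad r=\theta/k .
\]
Suppose that $\theta/\varepsilon\le k\le L/2$, that every edge has length at least $\theta/L$, and that every ball of radius $r$ in $T$ has total length at most $\varepsilon$. Then, with probability at least $1-\delta$,
\[
|\KE(P,Q)-U(P,Q)|\le6\varepsilon\,U(P,Q)\quad\text{for all communities $P$ and $Q$}.
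\]
\end{theorem}

\begin{proof}
Note that $r\le\varepsilon$. Call a mutation \emph{isolated} if no other mutation of the same site lies within distance $r$ of it in $T$. With probability at least $1-\delta$, the following hold for all nodes $x,y$, windows $i\ne j$ and edges $e$, where $d=d(x,y)$.
\begin{enumerate}[(a)]
\item $\hat d(X_i^x,X_j^y)=4H$.
\item If $d>r$, then $|\hat d(X_i^x,X_i^y)-d|\le\varepsilon d$.
\item The path from $x$ to $y$ carries at most $(1+\varepsilon)k\max(d,r)$ mutations in window $i$, and at most $(1+\varepsilon)Ld$ mutations in all.
\item The number $N_e$ of isolated mutations on $e$ is at least $(1-2\varepsilon)Ll(e)$.
\end{enumerate}
Each instance of (a)--(c) fails with probability at most $2e^{-c\varepsilon^2\theta}$, where $c=c(H)>0$. This follows from the binomial and Poisson Chernoff bounds, using \eqref{eq:spur} for (a) and the positive lower bound for $\varphi'$ on $[0,2H]$ for (b).

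For (d), each site independently contributes a nonnegative count with mean at least $e^{-\varepsilon}l(e)$ and second moment at most $(1+H)l(e)$. A sum of independent nonnegative variables $W_i$ falls $t$ below its mean with probability at most $\exp(-t^2/(2\sum\E W_i^2))$ \cite{Mau}. Taking $t=\varepsilon Ll(e)$ gives the same failure probability. A union bound finishes this step.

\emph{Upper bound.} Use the flow from the first paragraph of the previous proof. If $d>r$, then (b) bounds the average of $\hat d(X_i^x,X_i^y)$ over $i$ by $(1+\varepsilon)d$. If $d\le r$, then (c) gives $\ham\le2\varepsilon$ in each window, so $\hat d\le\ham/(1-\frac43\ham)\le(1+4\varepsilon)\ham$. The average of $\ham$ over the windows is at most $(1+\varepsilon)d$, again by (c). Hence $\KE\le(1+6\varepsilon)U$.

\emph{Lower bound.} Let $f$ be an optimal potential for $U$ with $f(\rho)=0$. Give each isolated mutation on the edge $e$ from a parent $x$ to its child $y$ the weight $L(f(y)-f(x))/N_e$. By (d), all weights have size at most $1/(1-2\varepsilon)$. Let $G_i(x)$ be $1/k$ times the total weight of the isolated mutations in window $i$ on the path $[\rho,x]$. Every site lies in $k$ windows, so
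\begin{equation}\label{eq:avg}
\frac1L\sum_iG_i(x)=f(x).
\end{equation}
We claim that for all $x,y,i,j$,
\[
|G_i(x)-G_j(y)|\le\frac{1+\varepsilon}{(1-\varepsilon)(1-2\varepsilon)}\;\hat d(X_i^x,X_j^y).
\]
If $i=j$ and $d\le r$, an isolated mutation between $x$ and $y$ is the only mutation of its site on that path. Each therefore produces its own mismatch, and the claim follows from $\ham\le\hat d$. If $i=j$ and $d>r$, it follows from (b) and (c). If $i\ne j$, then (c) bounds the left side by $2(1+\varepsilon)H/(1-2\varepsilon)\le4H$, and (a) applies.

In particular, $G_i(x)$ depends only on the word $X_i^x$. Dividing by the constant in the claim gives an admissible potential for $\KE$. By \eqref{eq:avg}, $\KE\ge(1-4\varepsilon)U$. The events (a)--(d) do not involve $P$ or $Q$, so both bounds hold for all communities.
\end{proof}

A ball of radius $r$ has length at most $nr$. So on any tree the condition on balls holds once $k\ge n\theta/\varepsilon$, and it holds much sooner when few lineages pass near each point.

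\subsection{Sharpness}

Finally, we show that no norm on spectra avoids the square root.

\begin{theorem}\label{thm:sharp}
Consider the Jukes--Cantor model with $k\le L$ on a star with $2m$ edges of length $\ell$. Let $P_1,Q_1$ be point masses at two leaves, and let $P_2,Q_2$ be uniform on complementary sets of $m$ leaves. Both pairs have Unifrac distance $2\ell$, but
\[
\E\,\BC_k(P_2,Q_2)\le2k\ell\sqrt{3/l(T)}+3k^2\ell^2 .
\]
Moreover, for every norm on vectors of sum zero, as $m\to\infty$ with $l(T)$, $k$ and $L$ fixed,
\[
\liminf\frac{\E\|S(P_1)-S(Q_1)\|}{\E\|S(P_2)-S(Q_2)\|}\ge\sqrt{l(T)/3}.
\]
\end{theorem}

\begin{proof}
There are $3L$ kinds of mutation $\mu$. Let $\Delta_\mu$ be the change that $\mu$ alone makes to the spectrum of the center $\rho$. It is nonzero, since $\mu$ changes the letter counts, and $\|\Delta_\mu\|_1\le2k/L$. For a leaf $x$ write
\[
\nu^x=\nu^\rho+\sum_\mu N_{x,\mu}\Delta_\mu+\zeta_x ,
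\]
where the mutation counts $N_{x,\mu}$ are independent Poisson variables of mean $\ell/3$. A window hit $j$ times contributes to $\zeta_x$ only if $j\ge2$, and then by at most $(2+2j)/L\le3j(j-1)/L$ in $\ell_1$. Hence $\E\|\zeta_x\|_1\le3k^2\ell^2$.

Put $A=\E\sum_\mu\|\Delta_\mu\|$. The coefficient of $\Delta_\mu$ in $S(P_2)-S(Q_2)$ is independent of the root genome, with mean zero and variance $2\ell/(3m)$. Therefore
\[
\E\|S(P_2)-S(Q_2)\|\le\tfrac23\ell A\sqrt{3/l(T)}+2\,\E\|\zeta_x\| .
\]
For the norm $\frac12\|\cdot\|_1$ we have $A\le3k$, which gives the first claim. For any fixed norm, the last term is $O(\ell^2)$. Considering the event of exactly one mutation on the two chosen edges gives $\E\|S(P_1)-S(Q_1)\|=\frac23\ell A+O(\ell^2)$. The second claim follows.
\end{proof}

On this star, $e^{-\ell/r}l(T)\le V(r)\le l(T)$. Taking $l(T)\ge1$ and $\ell\le1/(2k\sqrt{l(T)})$ shows that the lower bound in \eqref{eq:main} is attained up to a constant. The second claim covers the earth mover's distance for every metric on $k$-mers. Since $\hat d$ is comparable to $\ham$, the square root in Theorem \ref{thm:deep} is necessary too.

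\section{Conclusion}

Under the site models studied here, two reference-free distances, the Bray--Curtis distance between $k$-mer spectra and the earth mover's distance on the de Bruijn graph, approximate truncated Unifrac on the unknown phylogeny. The loss is the square root of the local branch length, and no norm on spectra does better in the worst case. In the Jukes--Cantor model on trees of bounded diameter, inexact matching recovers the untruncated distance. Under the conditions of Theorem \ref{thm:exact}, it does so with arbitrarily small relative error. By Section \ref{sec:notree}, this could not be achieved in general by first reconstructing the true tree.

Our results concern exact spectra and vertical inheritance on a single tree. They do not model read sampling, sequencing error or horizontal transfer. The constants for site models are not optimized, so they give no numerical guarantee at a particular value such as $k=31$. Theorem \ref{thm:general} does have explicit constants, and it applies to any heritable features of a genome that satisfy \eqref{eq:A1} and \eqref{eq:A2}.

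\end{document}
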